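# Best-Case Uniform Rates of Kernel Density Estimators Under Random Left-Truncation and Strong Mixing

Claude

*Autonomous unpublished manuscript*

*We determine how far dependence can reduce the uniform error of a kernel density estimator. The $N$ lifetimes are stationary, with strong mixing coefficients $O(e^{-\psi(k)})$, a regular rate between $(\log k)^{-4}$ and a negative power of $k$. The kernel is a compactly supported Lipschitz density, and the bandwidth $h$ is nonrandom and decreases polynomially. Without truncation, and when $Nh/\psi(N)\to\infty$, the uniform stochastic error of every such sequence is, in probability, at least of order $\sqrt{\psi(N)/(Nh)}$. A $\rho$-mixing sequence adapted to the bandwidth attains this order almost surely. Thus a rate in this range forces the classical factor $\log N$ exactly when it is polynomial. Under left truncation, with observation probabilities bounded below and $Nh/\log N\to\infty$, the logarithm always remains. We give an explicit lower bound for its constant, which can be attained if and only if the mixing rate is subpolynomial.*

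**Keywords** Law of the logarithm; Lower bound; Maximal correlation; Strong mixing; Strong uniform consistency; Truncated data.

**Mathematics Subject Classification** 62G07; 62G20; 60G10.

## 1. Introduction and Preliminaries

A lifetime is left truncated when it is recorded only if it exceeds a random entry time. Such samples come from prevalent cohorts, reliability studies and astronomical surveys (see Woodroofe, 1985), and successive lifetimes need not be independent.

Let $X_1,\dots,X_N$ be taken from a strictly stationary sequence of nonnegative lifetimes with distribution function (d.f.) $F$ and density $f$. Write $a_F$ and $b_F$ for the endpoints of the support. The entry times $T_i$ are i.i.d. with d.f. $G$ and are independent of the lifetimes. The pair $(X_i,T_i)$ is observed when $\delta_i=I(T_i\le X_i)$ equals one. Put $n=\sum_i\delta_i$ and $nC_n(x)=\sum_iI(T_i\le x\le X_i)$. The product-limit estimator, in its usual form allowing ties, is

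$$
\widehat F_n(x)=1-\prod_{y\le x}\Big(1-\frac{\#\{i:X_i=y,\ \delta_i=1\}}{nC_n(y)}\Big),\tag{1.1}
$$

where $y$ runs over the distinct observed lifetimes. The kernel estimator and its centering are

$$
f_n(t)=\frac1h\int K\Big(\frac{t-x}{h}\Big)d\widehat F_n(x),\qquad
\tilde f_n(t)=\frac1h\int K\Big(\frac{t-x}{h}\Big)dF(x).
$$

For complete independent samples, $Nh/\log N\to\infty$ is sufficient for strong uniform consistency (Silverman, 1978) and is also necessary (Bertrand-Retali, 1978). Stute (1982) proved that the uniform stochastic error has order $\sqrt{\log(1/h)/(Nh)}$ and found its constant. Liebscher (1996) and Hansen (2008) obtained upper bounds of this order under strong mixing and further conditions.

For truncated, strongly mixing data, upper bounds were given by Sun and Zhou (2001) and by Fakoor and Jomhoori (2011). The latter authors assume mixing coefficients $O(e^{-(\log k)^{1+\nu}})$. They obtain consistency for bandwidths down to about $n^{-1/2}$, and note in their Remark 2.2 that this falls short of Silverman's condition.

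It is not obvious that the independent case is the limit of possible improvement, because dependence can help. Randomized quasi-Monte Carlo points can improve kernel estimators (Ben Abdellah et al., 2021), and online thinning produces very evenly spread points (Dwivedi et al., 2019). Neither construction is subject to a mixing constraint. In the other direction, Bradley (1994) studied how strong mixing forces the partial sums of one fixed sequence to spread out. This does not address the logarithm, which comes from a maximum over about $1/h$ locations.

In this article we prove a lower bound for every individual sequence with a given mixing rate, and we construct a sequence that matches it. We know of no earlier result of either kind for the uniform error.

**Definition 1.1.** Let $\mathcal F_i^j=\sigma(X_i,\dots,X_j)$. The strong mixing and maximal correlation coefficients are

$$
\alpha(k)=\sup_j\ \sup_{A\in\mathcal F_1^j,\,B\in\mathcal F_{j+k}^\infty}|P(A\cap B)-P(A)P(B)|,
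$$

$$
\rho(k)=\sup_j\ \sup_{U\in L^2(\mathcal F_1^j),\,V\in L^2(\mathcal F_{j+k}^\infty)}|\operatorname{Corr}(U,V)|.
$$

One always has $\alpha(k)\le\rho(k)$. If $V_1,\dots,V_q$ are complex functions of successive blocks at least $g$ steps apart, and $|V_i|\le1$, then

$$
\Big|E\prod V_i-\prod EV_i\Big|\le16(q-1)\alpha(g)\tag{1.2}
$$

(Volkonskii and Rozanov, 1959). The factor 16 may be dropped when $0\le V_i\le1$.

The following assumptions hold throughout.

**Assumptions.**

1. For large $k$, the function $\psi(k)$ is nondecreasing, $\psi(k)/\log k$ is nonincreasing, and $\psi(k)\ge4\log\log k$. We write $\mathcal M(\psi)$ for the class of stationary sequences with marginal $F$ and $\alpha(k)=O(e^{-\psi(k)})$.
2. $G$ is continuous and $G(a_F)>0$.
3. $f$ is bounded and continuous on $\mathbb R$, and $a_F<b<b_F$.
4. $K$ is a Lipschitz probability density vanishing outside $(-1,1)$. Put $R=\int K^2$.
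5. The bandwidth $h=h_N$ is nonrandom, $Nh\to\infty$, and $N^\beta h_N$ is eventually nonincreasing for some $\beta>0$.

We call the rate *polynomial* if $\lim\psi(k)/\log k>0$, and *subpolynomial* otherwise. Sequences satisfying the mixing assumption of Fakoor and Jomhoori (2011) belong to $\mathcal M(\log)$. Limits are taken as $N\to\infty$, without conditioning on $n$. The letters $c,C$ denote positive constants that may change from line to line.

Section 2.1 treats complete samples and Sec. 2.2 treats truncated samples. The proofs of the lemmas and the construction are in the Appendix.

## 2. Asymptotic Behaviors

We use two auxiliary estimators,

$$
\bar f_N(t)=\frac1{Nh}\sum_{i=1}^NK\Big(\frac{t-X_i}h\Big),\qquad
g_N(t)=\frac1{Nh}\sum_{i=1}^NK\Big(\frac{t-X_i}h\Big)\frac{\delta_i}{G(X_i)}.
$$

If $G(a_F)=1$, nothing is truncated and $f_n=\bar f_N$. In general $f_n$ is close to $g_N$, whatever the mixing rate.

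**Lemma 2.1.** *For stationary ergodic lifetimes, with probability tending to one,*

$$
|f_n(t)-g_N(t)|\le C\sqrt{\frac{\log N}N}\;g_N(t),\qquad 0\le t\le b.
$$

*Proof.* See the Appendix.

### 2.1. Strong Uniform Consistency

**Theorem 2.1.** *For every sequence in $\mathcal M(\psi)$ there is $c>0$ such that, for any nonrandom functions $\varphi_N$,*

$$
P\Big(\sup_{0\le t\le b}|\bar f_N(t)-\varphi_N(t)|\ge c\min\Big\{1,\sqrt{\frac{\psi(N)}{Nh}}\Big\}\Big)\to1.\tag{2.1}
$$

*If $Nh/\psi(N)\to\infty$, the same $c$ serves for all sequences in $\mathcal M(\psi)$.*

**Theorem 2.2.** *Given $\psi$ and $(h_N)$, there is a stationary sequence with marginal $F$ and $\rho(k)=O(e^{-\psi(k)})$ such that*

$$
\sup_{t\in\mathbb R}|\bar f_N(t)-\tilde f_n(t)|=O\Big(\sqrt{\frac{\psi(N)}{Nh}}+\frac{\psi(N)}{Nh}\Big)\quad a.s.\tag{2.2}
$$

*The same sequence satisfies (2.2) for every compactly supported kernel of bounded variation.*

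*Proof.* See the Appendix.

Since $\tilde f_n\to f$ uniformly on $[0,b]$, the two theorems give an exact bandwidth condition.

**Corollary 2.1.** *Some sequence in $\mathcal M(\psi)$ satisfies $\sup_{0\le t\le b}|\bar f_N(t)-f(t)|\to0$ a.s. if and only if $Nh/\psi(N)\to\infty$. If this condition fails, no sequence in $\mathcal M(\psi)$ gives uniform consistency even in probability.*

**Remark 2.1.** For complete samples with $\alpha(k)=O(e^{-(\log k)^\gamma})$, $\gamma>0$, the best possible rate is

$$
\sqrt{\frac{(\log N)^{\min(\gamma,1)}}{Nh}}
$$

whenever this expression tends to zero. Fakoor and Jomhoori (2011) take $\gamma>1$. In that range, no choice of dependence weakens Silverman's condition. For every $\gamma<1$, some choice does.

**Remark 2.2.** Let $K$ be symmetric, $f''$ bounded, and $h=(\psi(N)/N)^{1/5}$. Theorem 2.2 then gives the total uniform error $O((\psi(N)/N)^{2/5})$. For every subpolynomial rate this is smaller than $(\log N/N)^{2/5}$, the minimax rate for independent data (Khas'minskii, 1978).

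Theorem 2.1 rests on a count of the locations where the error is large. Fix $0<\varepsilon\le1/10$ and a nondegenerate compact interval $A\subset(a_F,b)$ on which $0<f_0\le f\le(1+\varepsilon)f_0$. Let $t_1,\dots,t_D$ be the centers of $D=\lfloor|A|/(2h)\rfloor$ disjoint open subintervals of $A$ of length $2h$. Define

$$
Y_d(m)=\sum_{i=1}^mK\Big(\frac{t_d-X_i}h\Big),\qquad
W_d(m)=\sum_{i=1}^mK^2\Big(\frac{t_d-X_i}h\Big),\qquad \omega=Rf_0h.
$$

**Lemma 2.2.** *Let the lifetimes belong to $\mathcal M(\psi)$. There are $c_1,c_2>0$, with $c_1$ depending only on $\psi$ and $\beta$, such that the following hold for nonrandom numbers $a_d=a_{d,N}$ and integers $r=r_N\to\infty$.*

(i) *If $r\le\min(c_1\psi(N),c_2Nh)$, then with probability tending to one at least $9^{-r}D/16$ indices satisfy*

$$
|Y_d(N)-a_d|>\sqrt{rN\omega}/320.\tag{2.3}
$$

(ii) *If $r\le c_1\varepsilon\psi(N)$ and $Nh/\log N\to\infty$, then with probability tending to one at least $9^{-r}D/32$ indices satisfy both (2.3) and $W_d(N)\ge(1-3\varepsilon)N\omega$.*

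*Proof.* See the Appendix.

*Proof of Theorem 2.1.* Apply Lemma 2.2(i) with $\varepsilon=1/10$, $a_d=Nh\varphi_N(t_d)$ and $r=\lfloor\min(c_1\psi(N),c_2Nh)\rfloor$, and divide (2.3) by $Nh$. If $Nh/\psi(N)\to\infty$, the minimum is eventually its first term, which does not depend on the sequence. ∎

### 2.2. The Law of the Logarithm Under Truncation

Now let $G(a_F)<1$, and put

$$
\tau=\frac{1-G}{G},\qquad \sigma^2=R\max_{a_F\le t\le b}f(t)\tau(t)>0,
$$

$$
\Delta_N=\sqrt{\frac{Nh}{2\log(1/h)}}\ \sup_{0\le t\le b}|f_n(t)-\tilde f_n(t)|.
$$

For independent lifetimes, $Nh\operatorname{Var}g_N$ tends to $Rf/G=Rf+Rf\tau$. The first term comes from the lifetimes and the second from the entry times. The next theorem says when the first can be removed entirely from the law of the logarithm.

**Theorem 2.3.** *Suppose that $G(a_F)<1$ and $Nh/\log N\to\infty$.*

(i) *Every sequence in $\mathcal M(\psi)$ satisfies $\Delta_N\ge\sigma-o_p(1)$.*

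(ii) *If the rate is polynomial, there is $c>0$ such that every sequence in $\mathcal M(\psi)$ satisfies $P(\Delta_N\ge\sigma+c)\to1$.*

(iii) *If the rate is subpolynomial, the sequence of Theorem 2.2 satisfies $\Delta_N\to\sigma$ in probability.*

The proof uses Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). If $S$ is a sum of independent centered variables bounded by $B$, with variance $s^2$, then for each $\varepsilon>0$,

$$
P(S>xs)\ge e^{-(1+\varepsilon)x^2/2}\tag{2.4}
$$

provided $x$ is large enough and $xB/s$ is small enough, both in terms of $\varepsilon$ only.

*Proof of Theorem 2.3.* By Lemma 2.1 and the bound $g_N\le|g_N-\tilde f_n|+\sup f$, we may replace $f_n$ by $g_N$. Write $V(t)=Nh(g_N(t)-\bar f_N(t))$. Given the lifetimes, $V(t)$ is a sum of independent, centered, uniformly bounded variables, with variance

$$
\sum_{i=1}^NK^2\Big(\frac{t-X_i}h\Big)\tau(X_i).\tag{2.5}
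$$

For (i) and (ii), fix a small $\varepsilon$. Choose $A$ so that also $Rf_0\inf_A\tau\ge(1-\varepsilon)\sigma^2$. Since $\tau$ is bounded on $[a_F,b]$, the number $f_0$ is bounded below independently of $\varepsilon$. Set

$$
r=\lfloor c_1\varepsilon\psi(N)\rfloor,\qquad \kappa=\frac r{\log(1/h)}\le C\varepsilon,\qquad D_0=9^{-r}D/32.
$$

For large $N$ we have $\log D_0\ge(1-3\kappa)\log(1/h)$.

Condition on lifetimes for which Lemma 2.2(ii), with $a_d=Nh\tilde f_n(t_d)$, supplies at least $D_0$ indices. The corresponding $V(t_d)$ involve disjoint sets of entry times, so they are independent. Their variances are at least $(1-\varepsilon)(1-3\varepsilon)\sigma^2Nh$.

Apply (2.4) to $\operatorname{sign}(Y_d(N)-a_d)V(t_d)$ with $x^2=2(1-2\varepsilon)\log D_0$, which is $o(Nh)$. Each of these variables exceeds $x$ standard deviations with probability at least $D_0^{-(1-\varepsilon)}$. Hence one of them does so with probability tending to one. At that location the deviation adds to (2.3), and we obtain

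$$
\Delta_N\ge\sigma(1-6\varepsilon-3\kappa)+c_3\sqrt\kappa-o_p(1),\tag{2.6}
$$

where $c_3>0$ depends neither on $\varepsilon$ nor on the sequence.

Letting $\varepsilon\downarrow0$ proves (i). For a polynomial rate, eventually $c\varepsilon\le\kappa\le C\varepsilon$. The term $c_3\sqrt\kappa$ then outweighs the losses in (2.6) for a small fixed $\varepsilon$, which proves (ii).

For (iii), Theorem 2.2 gives $\sup|\bar f_N-\tilde f_n|=o(\sqrt{\log N/(Nh)})$ a.s. Applied to $K^2$, it shows that (2.5) is at most $(\sigma^2+o(1))Nh$ uniformly on $[0,b]$. Applied to an indicator kernel, it shows that every interval of length $3h$ contains at most $CNh$ lifetimes.

Condition on the lifetimes. On a grid of mesh $\varepsilon h$ in $[0,b]$, Bernstein's inequality gives

$$
\max|V|\le(\sigma+\varepsilon)\sqrt{2Nh\log(1/h)}
$$

with probability tending to one. Next let $t$ run over a grid of mesh $N^{-2}$, and let $t'$ be the nearest point of the first grid. The difference $V(t)-V(t')$ has at most $CNh$ nonzero summands, each bounded by $C\varepsilon$. By Hoeffding's inequality, all these differences are at most $C\varepsilon\sqrt{Nh\log N}$ with probability tending to one. Between points of the fine grid, $V$ changes by $O(1/(Nh))$. Since $\log N\asymp\log(1/h)$ and $\varepsilon$ is arbitrary, $\Delta_N\le\sigma+o_p(1)$. Together with (i), this proves (iii). ∎

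**Remark 2.3.** Theorems 2.1 and 2.2 match in order, but not in their constants. We do not determine the best $c$ in Theorem 2.3(ii), and our lower bounds do not cover rates slower than $(\log k)^{-4}$.

## Appendix

The lower bound uses repeated doubling of the block length, a device familiar from variance estimates for mixing sums (Ibragimov, 1975). We apply it to Laplace transforms and characteristic functions through the following lemma.

**Lemma A.1.** *Let $B\in\{2,4\}$ and $1/6\ge\eta_{j_0}\ge\dots\ge\eta_J>0$. Suppose that numbers $x(j,i)\in[0,1]$, $j_0\le j\le J$, $0\le i\le I$, satisfy*

$$
x(j,i+1)\ge x(j,i)/B,\qquad x(j+1,i)\ge1-(1-x(j,i))^2-\eta_j^2.\tag{A.1}
$$

*If $x(j_0,0)\ge y\ge\eta_{j_0}$ and $y^*:=y2^{J-j_0}B^{-I}\le\eta_J$, then*

$$
x(J,I)\ge y^*\Big(1-3\sum_{j=j_0}^{J-1}\eta_j\Big).
$$

*Proof.* We carry a lower bound $z$ for $x(j,i)$, starting from $z=y$ at $(j_0,0)$ and keeping $\eta_j\le z\le y2^{j-j_0}B^{-i}$.

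While $z\ge B\eta_j$, increase $i$ by one and divide $z$ by $B$. This never takes $i$ beyond $I$, since $i=I$ implies $z\le y^*\le\eta_j$.

Once $\eta_j\le z<B\eta_j$, increase $j$ by one. The map $x\mapsto2x-x^2$ is increasing on $[0,1]$, and

$$
2z-z^2-\eta_j^2\ge2z(1-3\eta_j)\ge\eta_{j+1}.
$$

So we may replace $z$ by $2z(1-3\eta_j)$. On reaching $j=J$, make the remaining steps in $i$. ∎

We shall use the elementary bounds

$$
EW_d(m)\ge m\omega,\qquad EY_d(m)\le2f_0mh,\qquad P(Y_d(m)>0)\le4f_0mh.\tag{A.2}
$$

The next lemma shows that, at most locations, the mean of $W_d$ is not carried by large clusters.

**Lemma A.2.** *For a sequence in $\mathcal M(\psi)$ there is $s_0>0$ with the following property. Suppose that $m=m_N\to\infty$, $m\le N$, $0<s=s_N\le s_0$ and $smh=o((\log N)^{-3/2})$. Then, for large $N$, at least $3D/4$ indices satisfy*

$$
1-Ee^{-sW_d(m)}\ge(1-\varepsilon)sm\omega.\tag{A.3}
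$$

*Proof.* Let $j_0$ be a large constant and $s_0=\varepsilon2^{-j_0-2}/\|K\|_\infty^2$. If the claim fails, there is a set $\mathcal B$ of $2^p\ge D/8$ indices violating (A.3). Write $s=s_12^{-p'}$ with $s_0/2<s_1\le s_0$ and an integer $p'\ge0$. Put

$$
I=p+p',\qquad J=\lfloor\log_2m\rfloor,\qquad m_j=\lfloor m2^{j-J}-2^{j/2}\rfloor,\qquad\eta_j=j^{-3/2},
$$

$$
x(j,i)=\max_{\mathcal A\subset\mathcal B,\ |\mathcal A|=2^{(p-i)_+}}\Big\{1-E\exp\Big(-s_12^{-(i-p)_+}\sum_{d\in\mathcal A}W_d(m_j)\Big)\Big\}.
$$

Subadditivity of $1-e^{-x}$ gives the first inequality in (A.1), with $B=2$. For large $j_0$ and $j\ge j_0$ we have $m_{j+1}-2m_j\ge2^{j/2-1}$. The mixing coefficient at this distance is $O(j^{-4})$, hence at most $\eta_j^2$. The summands of $W_d$ are nonnegative, so (1.2) gives the second inequality.

The kernels at different $t_d$ have disjoint supports. Hence $s_1\sum_{d\in\mathcal B}W_d(m_{j_0})\le\varepsilon/2$, and

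$$
x(j_0,0)\ge y:=(1-\varepsilon/4)s_1m_{j_0}2^p\omega.
$$

The number $y$ is bounded below independently of $j_0$ and $N$. We can therefore fix $j_0$ so large that

$$
y\ge\eta_{j_0},\qquad 3\sum_{j\ge j_0}\eta_j\le\varepsilon/2,\qquad (1-\varepsilon/2)sm\omega\le y^*\le sm\omega.
$$

For large $N$ we also have $y^*\le\eta_J$. Lemma A.1 gives $x(J,I)\ge(1-\varepsilon)sm\omega$. Since $m_J\le m$, this contradicts the choice of $\mathcal B$. ∎

*Proof of Lemma 2.2.* Put $g=\lceil h^{-1/2}\rceil$ and $\eta=e^{-0.4\psi(g)}+h^{1/5}$. Assumptions (1) and (5) give $\psi(g)\ge\beta\psi(N)/3$ eventually, and $\psi(N)=O(\log N)$. For a sufficiently small $c_1\le\beta/100$ and large $N$,

$$
\eta=o((\log N)^{-3/2}),\qquad\alpha(g)+gh=o(\eta^2),\qquad\eta\le e^{-9c_1\psi(N)}.\tag{A.4}
$$

*Step 1: a short block.* Let $k_0=20/(Rs_0)$ and $m_0=\lceil48k_0^2\eta/\omega\rceil$. Let $\mathcal D_1$ be the set of indices given by Lemma A.2 for $s=s_0$ and $m=m_0$. In this step write $Y_d=Y_d(m_0)$.

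Since $W_d(m_0)\le Y_d^2$, (A.2) and (A.3) give, for $d\in\mathcal D_1$,

$$
E[Y_d^2;Y_d\le k_0]\ge(1-\varepsilon)m_0\omega-\frac{EY_d}{s_0k_0}\ge0.8\,m_0\omega.
$$

At most $m_0$ of the variables $Y_{d'}$ are nonzero, so

$$
\sum_{d'}E[Y_d^2;\,Y_d\le k_0,\ Y_{d'}>0]\le m_0E[Y_d^2;Y_d\le k_0].
$$

Consequently, for each $d\in\mathcal D_1$, all but at most $3m_0=O(\eta D)$ indices $d'$ satisfy

$$
E[Y_d^2;\,Y_d\le k_0,\ Y_{d'}=0]\ge m_0\omega/2.
$$

Fix such a pair, and let $\phi_m$ be the characteristic function of $Y_d(m)-Y_{d'}(m)$. Let $Z,Z'$ be independent copies of $Y_d-Y_{d'}$. By (A.2), $P(Z'=0)\ge1/2$ for large $N$. Using $1-\cos x\ge x^2/3$ for $|x|\le1$, we obtain, for $1/(2k_0)<v\le1/k_0$,

$$
1-|\phi_{m_0}(v)|^2=E[1-\cos v(Z-Z')]\ge v^2m_0\omega/12\ge\eta.\tag{A.5}
$$

*Step 2: the whole sample.* Let $1/N\le u\le1/k_0$, and choose $I$ with $1/(2k_0)<2^Iu\le1/k_0$. Set

$$
m_{j+1}=2m_j+g,\qquad x(j,i)=1-|\phi_{m_j}(2^{I-i}u)|^2.
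$$

The inequality $1-\cos2x\le4(1-\cos x)$ gives the first part of (A.1), with $B=4$. By (A.2), deleting $g$ terms from the sum changes its characteristic function by $O(gh)$ at these frequencies. Thus (1.2) and (A.4) give the second part, with $\eta_j=\eta$.

Apply Lemma A.1 with $j_0=0$, $J=2I$ and $y=\eta$. Since $I=O(\log N)$, we have $I\eta\to0$. For large $N$, uniformly in $u$,

$$
|\phi_{m_J}(u)|^2\le1-\eta/2,\qquad m_J+g=4^I(m_0+g)\le\frac{50\eta}{\omega u^2}.
$$

The sample therefore consists of $q=\lfloor N\omega u^2/(50\eta)\rfloor$ blocks of length $m_J$, each followed by a gap of length $g$, and a final remainder. Delete the gaps, apply (1.2), and bound the factor from the remainder by one. This yields

$$
|\phi_N(u)|\le(1-\eta/2)^{q/2}+q\eta^2\le2e^{-N\omega u^2/200}+N\omega u^2\eta.\tag{A.6}
$$

*Step 3: from characteristic functions to large values.* This step is in the spirit of the power-sum method of Turán (1984). Let $\mathcal D\subset\mathcal D_1$ be nonrandom with $|\mathcal D|\ge D/2$, and put

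$$
\theta=\frac{40}{\sqrt{rN\omega}},\qquad z_d=e^{\mathrm i\theta(Y_d(N)-a_d)},\qquad \mu_k=\frac1{|\mathcal D|}\sum_{d\in\mathcal D}z_d^k.
$$

If $c_2$ is small, (A.6) applies at $u=k\theta$ for $r\le k\le2r$, and $1600r\le N\omega u^2\le6400r$ there. Expand $|\mu_k|^2$ as an average over pairs $(d,d')$. The exceptional pairs of Step 1 contribute $O(\eta)$. By (A.4),

$$
E|\mu_k|^2\le2e^{-8r}+Cr\eta\le Ce^{-8r},\qquad r\le k\le2r.\tag{A.7}
$$

Consider the polynomial

$$
\Pi(z)=\sum_{k=r}^{2r}\binom{2r}kz^k(1-z)^{2r-k}=\sum_{k=r}^{2r}\pi_kz^k.
$$

We have $\sum|\pi_k|\le9^r$. If $|z|=1$ and $|1-z|\le1/8$, the binomial theorem gives $|1-\Pi(z)|\le4^r8^{-r-1}\le1/16$.

An index violating (2.3) has $|1-z_d|\le1/8$. So if fewer than $9^{-r}|\mathcal D|/8$ indices of $\mathcal D$ satisfy (2.3), then

$$
\operatorname{Re}\sum_k\pi_k\mu_k=\frac1{|\mathcal D|}\sum_{d\in\mathcal D}\operatorname{Re}\Pi(z_d)\ge\frac{15}{16}\cdot\frac{71}{72}-\frac18>\frac12.
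$$

By (A.7) and Markov's inequality, this event has probability at most $C9^re^{-4r}\to0$. Part (i) follows.

*Step 4: proof of (ii).* Now let $q=\lceil(\log N)^3\rceil$, $m=\lfloor N/q\rfloor-g$ and $s=4r/(\varepsilon N\omega)$. Then $s\to0$, $qm\sim N$ and $smh=O((\log N)^{-2})$. Let $\mathcal D_2$ be the set given by Lemma A.2 for this $s$ and $m$.

For $d\in\mathcal D_2$, (1.2) gives $Ee^{-sW_d(N)}\le e^{-(1-2\varepsilon)sN\omega}+q\alpha(g)$. Assumption (1) gives $q\alpha(g)=O(e^{-\psi(g)/4})$. Since $r\le c_1\varepsilon\psi(N)$,

$$
P\big(W_d(N)<(1-3\varepsilon)N\omega\big)\le e^{-4r}+e^{4r/\varepsilon}q\alpha(g)\le Ce^{-4r}.
$$

By Markov's inequality, with probability tending to one this event occurs for at most $9^{-r}D/32$ indices of $\mathcal D_2$. Step 3, with $\mathcal D=\mathcal D_1\cap\mathcal D_2$, completes the proof. ∎

We turn to the construction. Its main ingredient is a sequence of signs whose past and future are almost uncorrelated, although moderately large sums are almost impossible.

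A *word* is a finite string of signs $\pm1$, and a *subword* consists of consecutive letters. Given integers $1\le m_*\le M$, put $\chi(m)=\sqrt{\max(m,m_*)}$. For a word $x$, let $H(x)$ be the largest value of $|\text{sum}|/\chi(m)$ over its subwords of lengths $m\le M$, with $H(\emptyset)=0$.

**Lemma A.3.** *There are absolute constants $C_1,C_2$ for which the following holds. Let $\lambda\ge2$ and $0<\varrho\le1/2$, and put*

$$
Q=\lambda M/m_*,\qquad M'=M(Q/\varrho)^{C_1},\qquad z=C_2\sqrt{\log(Q/\varrho)}.
$$

*There is a law on words of length at least $M$, invariant under a change of sign, such that the stationary concatenation $(\xi_j)_{j\in\mathbb Z}$ of independent words with this law, called blocks, has these properties.*

(a) *The maximal correlation between $(\xi_j)_{j\le0}$ and $(\xi_j)_{j\ge1}$ is at most $\varrho$.*

(b) *The block covering a given position has $H>z+1$ with probability at most $2e^{-\lambda}$.*

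(c) *For $a>0$, the probability that this block has a subword of some length $m$ with $|\text{sum}|>a\sqrt m$ is at most $CM'^2e^{-a^2/2}$.*

*Proof.* Let $\mu_2$ be the law of a word of independent fair signs whose length $j\ge0$ has probability proportional to $(1-1/M')^j$. Let $\mu_1$ be $\mu_2$ conditioned on a nonempty word. Define

$$
w_0(x)=e^{-\lambda(H(x)-z)_+},\qquad w(x)=w_0(x)I(|x|\ge M),
$$

and take the block law proportional to $w\,d\mu_2$.

Cut the block covering position 0 just after that position. By the usual description of a stationary renewal process, the two pieces $(x,y)$ have density $w(xy)/Z$ with respect to $\mu_1\otimes\mu_2$, where $Z\le1$ is the normalizing constant. The earlier blocks, the later blocks and $(x,y)$ are independent. For (a) it therefore suffices to bound the maximal correlation of $x$ and $y$.

*Step 1: the weight is usually one.* If $H(xy)>z$, there are a length $m=2^im_*\le2M$ and a stretch of at most $2m$ letters, starting at a multiple of $m$, in which some partial sum exceeds $z\sqrt{m/8}$ in absolute value. For one stretch, Hoeffding's maximal inequality bounds the probability by $2e^{-z^2/32}$. Summing over stretches,

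$$
p:=(\mu_1\otimes\mu_2)(w(xy)<1)\le\frac M{M'}+C\frac{M'}{m_*}e^{-z^2/32}\le2(\varrho/Q)^{C_1},\tag{A.8}
$$

if $C_2$ is large in terms of $C_1$. We may also assume that $z\ge15$ and $p\le1/2$, so that $Z\ge1/2$. Property (b) now follows from the definition of $w$. Property (c) follows from Hoeffding's inequality and a union bound over subwords.

*Step 2: every piece can be continued at small cost.* We show that, for an absolute constant $C_0$ and $\kappa=Q^{-C_0}/(4e)$,

$$
\int w(xy)\,d\mu_1(x)\ge\kappa w_0(y),\qquad\int w(xy)\,d\mu_2(y)\ge\kappa w_0(x).\tag{A.9}
$$

The two proofs are the same. Fix $y$, let $s=\max(H(y),z)$, and let $S(v)$ be the sum of its first $v$ letters. For $0\le u\le M$, put

$$
J(u)=\big\{a\in\mathbb R:\ |a+S(v)|\le s\chi(u+v)\ \text{ for }0\le v\le\min(|y|,M-u)\big\}.
$$

These intervals contain 0 and increase with $u$. Since $|S(v)-S(v')|\le s\chi(|v-v'|)$, the length of $J(u)$ is at least

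$$
s\min_{v,v'}\big[\chi(u+v)+\chi(u+v')-\chi(|v-v'|)\big]\ge z\chi(u).
$$

Extend $J(u)$ by $\sqrt{m_*}/\lambda$ at both ends, and call the result $\tilde J(u)$. Suppose that $|x|\ge M$, that $H(x)\le z$, and that the sum of the last $u$ letters of $x$ lies in $\tilde J(u)$ for all $u\le M$. Then $H(xy)\le s+1/\lambda$, and so $w(xy)\ge w_0(y)/e$.

To estimate the probability of these conditions, consider a simple random walk started in a closed interval of length at least $10\sqrt k$, at distance at least $\sqrt k-1$ from its ends. With probability at least an absolute $c>0$, it stays in the interval for $k$ steps and finishes at distance at least $\sqrt{2k}-1$ from the ends. Indeed, suppose it starts in the left half. For large $k$, it is enough that its displacement stay in $[-\sqrt k/2,3\sqrt k]$ and end above $\sqrt k/2$. By Donsker's theorem, this has positive limiting probability. For each of the remaining $k$, it is enough to step toward the midpoint every time.

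Let $u_0=\max(1,\lfloor m_*/\lambda^2\rfloor)$. Apply this observation successively for $i=0,1,\dots$, with $k=2^iu_0$ and the interval $\tilde J((2^i-1)u_0)$. Each interval has length at least $z\sqrt{k/2}\ge10\sqrt k$, and the starting point 0 is far enough from the ends of $\tilde J(0)$. Since $M/u_0\le2Q^2$, time $M$ is reached after $O(\log Q)$ stages. The walk therefore stays in all the $\tilde J(u)$ with probability at least $Q^{-C_0}$.

The condition $|x|\ge M$ has probability at least $1/2$, and $H(x)>z$ has probability at most $p$. All three conditions thus hold with probability at least $Q^{-C_0}/2-p$. This proves (A.9) when $C_1$ is large.

*Step 3: the correlation.* Let $U(x)$ and $V(y)$ have mean zero and variance one under the joint law. Put $\tilde U=U\sqrt{w_0}$ and $\tilde V=V\sqrt{w_0}$. By (A.9), their norms in $L^2(\mu_1)$ and $L^2(\mu_2)$ are at most $\kappa^{-1/2}$.

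Since $w(xy)\le\min(w_0(x),w_0(y))$, the three ratios

$$
\frac{w(xy)}{\sqrt{w_0(x)}},\qquad\frac{w(xy)}{\sqrt{w_0(y)}},\qquad\frac{w(xy)}{\sqrt{w_0(x)w_0(y)}}
$$

lie in $[0,1]$. They equal one outside a set of $\mu_1\otimes\mu_2$-measure $p$. With the first two ratios, the identities $EU=EV=0$ and the Cauchy–Schwarz inequality show that $|\int\tilde U\,d\mu_1|$ and $|\int\tilde V\,d\mu_2|$ are at most $\sqrt{p/\kappa}$. The third ratio gives

$$
Z|EUV|\le\Big|\int\tilde U\,d\mu_1\Big|\,\Big|\int\tilde V\,d\mu_2\Big|+\frac{\sqrt p}\kappa\le\frac{2\sqrt p}\kappa.
$$

By (A.8), $|EUV|\le\varrho$ when $C_1$ is large. ∎

We now use such sequences to generate binary digits. Balancing the two halves of each dyadic interval is the idea behind the Haar strategy of Dwivedi et al. (2019). Routing by stacks of instructions goes back to Diaconis and Fulton (1991).

For each level $\ell\ge0$, let $\mathsf P_\ell$ be a stationary, sign-symmetric law on $\{\pm1\}^{\mathbb Z}$ whose past and future have maximal correlation at most $\varrho_\ell$. Attach to each dyadic interval $I\subset[0,1)$ of length $2^{-\ell}$ an independent *stack* with law $\mathsf P_\ell$.

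At step $i$, start at $[0,1)$. Read letter 1 of its stack, shift that stack by one place, and pass to the left or right half according to the sign read. Continue in the same way through all levels. The nested intervals define a point $U_i$. Between consecutive steps, each stack of level $\ell$ is independently *refreshed* with probability $q_\ell$, that is, replaced by a new independent copy.

**Lemma A.4.** *The sequence $(U_i)$ is strictly stationary with uniform marginals, and*

$$
\rho(k)\le\sup_\ell\varrho_\ell(1-q_\ell)^k.
$$

*Proof.* The argument is a conditional form of the tensorization of maximal correlation (Csáki and Fischer, 1963).

The *input* of a stack consists of its initial state and, for each time, a refresh indicator and a spare copy. Different stacks have independent inputs. Order the stacks level by level, and let $\mathcal G_I$ be generated by the inputs preceding that of $I$. The times at which $I$ is visited are $\mathcal G_I$-measurable. By shift invariance, the state of $I$ at any fixed time has conditional law $\mathsf P_\ell$ given $\mathcal G_I$.

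It follows that, given any initial segment of the inputs, the states of the remaining stacks at a fixed time are independent and have their original laws. In particular, the Markov chain of all stacks is stationary, and the digits of $U_i$ are independent and fair.

Let $\Phi$ and $\Psi$ be square integrable functions of $(U_i)_{i\le j}$ and $(U_i)_{i\ge j+k}$. Let $\Phi_I$ and $\Psi_I$ be their martingale differences when the input of $I$ is revealed. Given $\mathcal G_I$, the variable $\Phi_I$ depends only on the letters read from $I$ up to step $j$. By the preceding paragraph, applied just before step $j+k$, the variable $\Psi_I$ depends only on the letters read from $I$ from that step on.

Condition on $\mathcal G_I$. The marginal laws of these two strings of letters do not depend on whether $I$ is refreshed between steps $j$ and $j+k$. If it is refreshed, the strings are independent. With probability $(1-q_\ell)^k$ it is not. In that case the strings are functions of the left and right halves, respectively, of the state after step $j$, together with separate independent randomness. Their maximal correlation is then at most $\varrho_\ell$. Hence

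$$
|E\Phi_I\Psi_I|\le\varrho_\ell(1-q_\ell)^k\|\Phi_I\|_2\|\Psi_I\|_2.
$$

Sum over $I$ and apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.2.*

*Step 1: parameters and mixing.* Let $q_\ell=2^{-(1+8/\beta)\ell}$. For $\ell$ above a large constant, put

$$
\mathcal N_\ell=\{N:\ \ell^{-6}\le2^\ell h_N\le\ell^6\},
$$

and let $\mathcal N_\ell$ be empty for smaller $\ell$. If $\mathcal N_\ell$ is nonempty, let $N(\ell)$ be its least element. By Assumption (5), its largest element is at most $\ell^{12/\beta}N(\ell)$. In this case take $\mathsf P_\ell$ from Lemma A.3, with

$$
m_*=\lceil N(\ell)2^{-\ell}\rceil,\qquad M=m_*\lceil\ell^{1+12/\beta}\rceil,\qquad\lambda=\ell^2,\qquad\varrho_\ell=e^{-\psi(q_\ell^{-2})}.
$$

At all other levels use independent fair signs, regard each letter as a block, and put $\varrho_\ell=0$. Set $X_i=F^{-1}(U_i)$.

Let $k$ be large. If $k\le q_\ell^{-2}$, then $\varrho_\ell\le e^{-\psi(k)}$. Otherwise $(1-q_\ell)^k\le e^{-\sqrt k}\le e^{-\psi(k)}$. Lemma A.4 gives $\rho(k)=O(e^{-\psi(k)})$.

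*Step 2: imbalance in one interval.* Write $L=\log N$ and $\bar\nu_\ell=N2^{-\ell}$. Let $\ell^*$ be the largest level with $\bar\nu_\ell\ge\max(\psi(N),\sqrt{Nh})$. We consider only $\ell\le\ell^*$, so there are at most $2N$ stacks. Call a level *near* if $N\in\mathcal N_\ell$, and *far* otherwise.

For large $N$, near levels have $2^\ell\ge N^{\beta/2}$, and hence $\ell\asymp L$. By Assumptions (1) and (5), at all levels $\ell\le\ell^*$ that use Lemma A.3,

$$
z\le C\sqrt{\psi(N)},\qquad M'\le N^C.
$$

Let $\nu_I$ be the number of visits to $I$ in $N$ steps, and let $S_I$ be the sum of the letters read there. Given $\mathcal G_I$ and the refresh times of $I$, the positions read are fixed. Lemma A.3(b), (c) and a union bound show that, outside an event of probability $O(N^{-2})$, the following hold:

- No stack at a near level is refreshed during the $N$ steps.
- Every block met at a near level has $H\le z+1$.
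- In every block met at a level $\ell\le\ell^*$, all subwords of length $m$ have $|\text{sum}|\le C\sqrt{Lm}$.

Given the blocks up to sign, their signs are independent and fair. The third property and Hoeffding's inequality therefore give $|S_I|\le CL\sqrt{\nu_I}$ for all $I$ considered, outside another event of probability $O(N^{-2})$.

At a near level, if $\nu_I\le M$, the letters read meet at most two blocks, so $|S_I|\le2(z+1)\chi(\nu_I)$. Also $m_*\le2\bar\nu_\ell$ there. Put $b_\ell=\sqrt{\psi(N)}$ at near levels and $b_\ell=L$ at far levels. By the Borel–Cantelli lemma, almost surely for all large $N$,

$$
|S_I|\le Cb_\ell\sqrt{\max(\nu_I,\bar\nu_\ell)},\tag{A.10}
$$

subject to $\nu_I\le M$ at near levels.

*Step 3: the numbers of visits.* Let $\theta_\ell=\min(2^\ell h,1/(2^\ell h))$. Far levels have $\theta_\ell\le CL^{-6}$. They also have $\bar\nu_\ell\ge L^2$. When $2^\ell h\le1$, this follows from $\bar\nu_\ell=Nh/(2^\ell h)$. When $2^\ell h>1$, it follows from $\bar\nu_\ell^2\ge Nh=\bar\nu_\ell2^\ell h$.

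Near levels have $\bar\nu_\ell\ge\psi(N)$. Summing two geometric series gives

$$
\sum_{\ell\le\ell^*}b_\ell/\sqrt{\bar\nu_\ell}\le C.
$$

The halves of $I$ are visited $(\nu_I\pm S_I)/2$ times. By (A.10), the ratio $\max_I\nu_I/\bar\nu_\ell$, which is at least one, grows from level $\ell$ to the next by a factor at most $1+Cb_\ell/\sqrt{\bar\nu_\ell}$. The product of these factors is bounded. At near levels $M\ge\ell\bar\nu_\ell$, so for large $N$ the condition $\nu_I\le M$ holds at each stage of this induction. Thus, almost surely for large $N$,

$$
\nu_I\le C\bar\nu_\ell,\qquad|S_I|\le Cb_\ell\sqrt{\bar\nu_\ell},\qquad\ell\le\ell^*.\tag{A.11}
$$

*Step 4: the kernel.* Let $\varphi(u)=K((t-F^{-1}(u))/h)$. Uniformly in $t$, its total variation is at most $C$, and $\int_0^1|\varphi|\le Ch$. Let $\varphi^*$ be obtained by averaging $\varphi$ over the intervals of level $\ell^*$. Then

$$
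\sum_{i=1}^N|\varphi(U_i)-\varphi^*(U_i)|\le C\max_{|I|=2^{-\ell^*}}\nu_I\le C\big(\psi(N)+\sqrt{Nh}\big).\tag{A.12}
$$

Let $s_I$ be the Haar function that equals, on each half of $I$, the sign leading to that half. We have

$$
\varphi^*-\int_0^1\varphi=\sum_{\ell<\ell^*}\ \sum_{|I|=2^{-\ell}}c_Is_I,\qquad c_I=2^\ell\int\varphi s_I.
$$

The two bounds on $\varphi$ give $\sum_{|I|=2^{-\ell}}|c_I|\le C\min(2^\ell h,1)$. Since $\sum_is_I(U_i)=S_I$, (A.11) yields

$$
\Big|\sum_{i=1}^N\varphi^*(U_i)-N\int_0^1\varphi\Big|\le C\sqrt{Nh}\sum_{\ell<\ell^*}b_\ell\sqrt{\theta_\ell}\le C\sqrt{Nh\,\psi(N)}.
$$

In the last sum, near levels contribute $O(\sqrt{\psi(N)})$ and far levels contribute $O(L^{-2})$. Adding (A.12) and dividing by $Nh$ proves (2.2). ∎

*Proof of Lemma 2.1.* Fix $b<b'<b_F$ and condition on the lifetimes. By the ergodic theorem, we may assume that at least $cN$ of them exceed $b'$.

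Let $x$ and $y$ run over the distinct values of $X_1,\dots,X_N$ not exceeding $b'$. Let $e_y$ be the multiplicity of $y$, and put $N_y=\#\{i:X_i\ge y\}$ and $\lambda_y=e_y/N_y$. Then $\sum_y\lambda_y\le C$. Let $p_y$, $p_y'$ and $p_y''$ be the proportions of indices with $T_i\le y$ among those with $X_i\ge y$, $X_i>y$ and $X_i=y$, respectively.

Write $a_N=\sqrt{\log N/N}$. By Hoeffding's inequality, with probability tending to one we have, for all $y$,

$$
|p_y-G(y)|+|p_y'-G(y)|\le Ca_N,\qquad\lambda_y|p_y''-G(y)|\le Ca_N\sqrt{\lambda_y},
$$

$$
\Big|\sum_{x<y}\lambda_x\Big(\frac{p_x''}{G(x)}-1\Big)\Big|\le Ca_N.
$$

For the last bound, note that the sum consists of the independent centered terms $(\delta_i/G(X_i)-1)/N_{X_i}$, each of order $1/N$.

Since $p_y=(1-\lambda_y)p_y'+\lambda_yp_y''$, the factor of (1.1) at $y$ equals

$$
\frac{1-\lambda_y}{1+\zeta_y},\qquad\zeta_y=\lambda_y\Big(\frac{p_y''}{p_y'}-1\Big).
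$$

This factor is one if $y$ is not observed. The bounds above give $\sum_x\zeta_x^2\le Ca_N^2$ and $|\sum_{x<y}\zeta_x|\le Ca_N$. Also $\prod_{x<y}(1-\lambda_x)=N_y/N$. Hence, uniformly in $y$,

$$
1-\widehat F_n(y-)=(1+O(a_N))\frac{N_y}N.
$$

The jump of $\widehat F_n$ at $y$ is therefore

$$
\big(1-\widehat F_n(y-)\big)\frac{e_yp_y''}{N_yp_y}=(1+O(a_N))\frac{e_yp_y''}{NG(y)}.
$$

The last fraction is the weight that $g_N$ gives to $y$. Since $K\ge0$ and $b+h<b'$ for large $N$, the lemma follows. ∎
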